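# HOW FAR IS THE GEOMETRIC MEAN OF POSITIVE-DEFINITE MATRICES FROM AN EFFECTIVE CONDUCTIVITY?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $G$ be the weighted Riemannian geometric mean of finitely many real $n\times n$ positive-definite matrices, $n\ge2$. We regard the matrices as conductivities and the weights as volume fractions, and compare $G$ with the closure of the set of effective conductivities of their composites. For $n=2$ this set always contains $G$. For every $n$ it contains a matrix $X$ with $G\le X\le(n-1)G$, whatever the number, anisotropy, and contrast of the phases. The factor $n-1$ cannot be replaced by $1$ for any $n\ge3$, nor lowered below $(1-o(1))\,n/(e\ln n)$. The worst-case Riemannian distance from $G$ to the set is $(1+o(1))\sqrt n\,\ln n$. Among the Lim–Pálfia power means, exactly one always belongs to the set, namely that of order $1-2/n$.

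**Key words.** geometric mean, Karcher mean, power mean, effective conductivity, G-closure, laminates

**AMS subject classifications.** 47A64, 15B48, 35B27, 74Q20

## 1. Introduction.

A century ago, Lichtenecker [12] proposed the weighted geometric mean as a mixing rule. For phases with conductivities $x_1,\dots,x_m>0$ and volume fractions $w_1,\dots,w_m$, the rule assigns to the mixture the solution $x$ of

$$\sum_{j=1}^m w_j\ln(x_j/x)=0. \tag{1.1}$$

In the plane this value is exact for media with a suitable duality symmetry [6, 16]. In dimension $n\ge3$, expansions at weak contrast suggest instead

$$\sum_{j=1}^m w_j\,(x_j/x)^t=1,\qquad t=1-\frac2n, \tag{1.2}$$

a rule associated with Landau and Lifshitz [10], Looyenga [14], and Matheron [16]. The conductivity of a mixture depends on its geometry, so no such rule is always right. A basic test of a rule is whether it is right for some geometry.

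Moakher [20] extended (1.1) to the cone $\mathcal P(n)$ of real symmetric positive-definite matrices; see also [3] and, for weights, [11]. Let

$$\mathrm d(A,B)=\|\operatorname{Log}(A^{-1/2}BA^{-1/2})\|_F$$

be the Riemannian distance. The geometric mean $G$ of $P_1,\dots,P_m$ minimizes $\sum_jw_j\,\mathrm d(G,P_j)^2$, and it is the unique solution in $\mathcal P(n)$ of

$$\sum_{j=1}^m w_j\operatorname{Log}(G^{-1/2}P_jG^{-1/2})=0. \tag{1.3}$$

Moakher established its invariance under reordering, congruence, and inversion, and proposed it for averaging anisotropic diffusion and elasticity tensors. Lim and Pálfia [13] later extended (1.2). Their power mean $G_t$, for $0<|t|\le1$, is the unique solution in $\mathcal P(n)$ of

$$\sum_{j=1}^m w_j\,(G_t^{-1/2}P_jG_t^{-1/2})^t=I, \tag{1.4}$$

and one sets $G_0=G$.

We ask how far Moakher's justification of this average can be strengthened: is $G$ the conductivity, or equivalently the diffusion tensor, of a mixture of the $P_j$? Let $\mathcal G$ be the closure of the set of effective conductivities of composites in which $P_j$ has volume fraction $w_j$. Both $G$ and the elements of $\mathcal G$ lie between the harmonic and arithmetic means [11, 18], but those two means can be arbitrarily far apart. The set $\mathcal G$ has been determined for two isotropic phases [15, 22] and for two well-ordered anisotropic phases [8]. Three isotropic phases already require a delicate analysis [4, 5]; see also the survey [19]. We know of no earlier comparison between $G$ and $\mathcal G$ for general phases that is independent of the contrast.

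We prove that for every subspace $V\subseteq\mathbb R^n$ of dimension $k\ge2$ there is an $X\in\mathcal G$ with

$$X\ge G,\qquad v^TXv\le(k-1)\,v^TGv\quad\text{for all }v\in V. \tag{1.5}$$

For $k=2$, this says that the currents predicted by $G$ for any two applied fields are reproduced exactly by one element of $\mathcal G$. In particular, $G\in\mathcal G$ when $n=2$. For $k\ge3$ exact agreement fails in general, and the factor $k-1$ is optimal up to a factor $O(\ln k)$. We also show that $G_t\in\mathcal G$ for all data precisely when $t=1-2/n$. The elements of $\mathcal G$ that we construct are limits of hierarchical laminates, whose geometry depends on the $P_j$, the weights, and $V$.

Several ingredients come from earlier work. The realizability of self-consistent equations by hierarchical composites is due to Milton [17] and Avellaneda [2]. Proposition 3.1 is a version of their principle in which the equation need hold only on a subspace. Zakri, Laurent, and Vauclin [25] obtained the scalar logarithmic and power rules from a self-consistent equation, by giving a depolarization factor a uniform or beta distribution. The description of lamination-stable sets by sums of energies follows Francfort and Milton [7]. The main new step is Lemma 3.2, which reproduces a matrix logarithm on an arbitrary plane, invariant or not.

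Section 2 collects the facts about composites and laminates that we need. Section 3 contains the constructions and the lower bounds.

## 2. Preliminaries.

Throughout, $n\ge2$, the matrices $P_1,\dots,P_m$ lie in $\mathcal P(n)$, and the weights $w_j$ are positive with sum one. For a symmetric matrix $A$ we write $A[v]=v^TAv$. We say that $A\le B$ *on* a subspace $V$ if $A[v]\le B[v]$ for all $v\in V$. We write

$$A\succeq_VB$$

if $A-B$ is positive semidefinite and annihilates $V$. Equivalently, $A\ge B$, and $A\le B$ on $V$.

### 2.1. Effective conductivities.

Partition the unit cube into measurable sets of measures $w_1,\dots,w_m$, and let $P(x)=P_j$ on the $j$th set. The effective conductivity $X$ of this composite is defined by

$$X[v]=\min_u\int_{[0,1]^n}P(x)[v+\nabla u(x)]\,dx, \tag{2.1}$$

where $u$ ranges over periodic $H^1$ functions. The closure of the set of these matrices is $\mathcal G$. The choice $u=0$ gives $X\le\sum_jw_jP_j$.

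We shall use the trace bounds of Murat and Tartar [22] and of Lurie and Cherkaev [15]; see [1, Theorem 2.2.13]. Let the phases be $I$ and $\lambda I$, with $\lambda>1$ and fractions $1-\theta$ and $\theta$. Then every $X\in\mathcal G$ satisfies $I<X<\lambda I$ and

$$\operatorname{tr}(X-I)^{-1}\le\frac n{\theta(\lambda-1)}+\frac{1-\theta}\theta,\qquad
\operatorname{tr}(\lambda I-X)^{-1}\le\frac n{(1-\theta)(\lambda-1)}-\frac\theta{(1-\theta)\lambda}. \tag{2.2}$$

### 2.2. Laminates.

A *laminate* is a finite rooted binary tree with the following data. Each inner node carries a unit normal $\xi\in\mathbb R^n$ and a number $\rho\in(0,1)$, and its two children receive the proportions $\rho$ and $1-\rho$. Each leaf $\ell$ carries a matrix $A_\ell\in\mathcal P(n)$. The *fraction* $\varphi_\ell$ of a leaf is the product of the proportions along its path from the root.

An *admissible field* assigns a vector to each node. The vector $v$ at an inner node and the vectors $v',v''$ at its children must satisfy

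$$v=\rho v'+(1-\rho)v'',\qquad v'-v''\in\mathbb R\xi.$$

The *effective matrix* $X$ of the laminate is given by

$$X[v]=\min\sum_\ell\varphi_\ell A_\ell[v_\ell], \tag{2.3}$$

where the minimum is over admissible fields with value $v$ at the root. The minimizing field is unique and linear in $v$, and we write it as $v_\ell=F_\ell v$.

The matrix $X$ is continuous and monotone in the $A_\ell$, and equals $A$ if all $A_\ell=A$. Minimizing from the leaves upward shows that a subtree can be replaced by a leaf carrying its effective matrix. Suppose that the children of a node have effective matrices $X'$ and $X''$. Minimization over the single jump $v'-v''$ gives the effective matrix at that node,

$$X=\rho X'+(1-\rho)X''-\rho(1-\rho)\frac{(X'-X'')\xi\xi^T(X'-X'')}{((1-\rho)X'+\rho X'')[\xi]}. \tag{2.4}$$

The minimizing pair is characterized by the first of the following relations, and it satisfies the second:

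$$\xi^T(X'v'-X''v'')=0,\qquad Xv=\rho X'v'+(1-\rho)X''v''. \tag{2.5}$$

Let $\mathcal L$ be the closure of the set of effective matrices of laminates whose leaves carry the phases $P_j$ with total fractions $w_j$. This set is nonempty and compact. The inclusion $\mathcal L\subseteq\mathcal G$ is classical [1, Chapter 2], [18, Chapter 9].

Two further properties follow from the definition.

(i) Let $0\le h\le1$. Suppose some leaves of a laminate carry the $P_j$ with total fractions $hw_j$, and all other leaves carry elements of $\mathcal L$. Then its effective matrix lies in $\mathcal L$. To see this, graft approximating laminates onto the latter leaves and pass to the limit.

(ii) If $C$ is invertible and each $P_j$ is replaced by $C^TP_jC$, then $\mathcal L$ is replaced by $C^T\mathcal LC$. To see this, apply $C^{-1}$ to all fields and normal directions.

**LEMMA 2.1.** *If a laminate has depth at most $d$ and $\alpha I\le A_\ell\le\beta I$ at every leaf, where $\alpha>0$, then $|F_\ell v|\ge(\alpha/(2\beta))^d\,|v|$ for all $\ell$ and $v$.*

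*Proof.* The effective matrices of all subtrees lie between $\alpha I$ and $\beta I$. At an inner node, (2.5) gives $(v'-v'')^T(X'v'-X''v'')=0$. Hence

$$\alpha(|v'|^2+|v''|^2)\le2\beta\,|v'|\,|v''|.$$

The larger of $|v'|$ and $|v''|$ is therefore at most $2\beta/\alpha$ times the smaller. The vector at the node is a convex combination of $v'$ and $v''$, so its norm obeys the same bound. Iterating along a path proves the lemma. ∎

### 2.3. Polarization matrices.

For $B\in\mathcal P(n)$ and $0\le N\le I$, define

$$M(B,N)=[I+(B-I)N]^{-1}(B-I).$$

The inverse exists because $I+(B-I)N$ has the same determinant as the positive-definite matrix $I-N+N^{1/2}BN^{1/2}$. Thus $M$ is smooth in $(B,N)$, and

$$p=M(B,N)v\quad\Longleftrightarrow\quad p=(B-I)(v-Np). \tag{2.6}$$

If $B-I$ is invertible, then $M(B,N)=[(B-I)^{-1}+N]^{-1}$. This matrix is symmetric, and its derivative in the direction $\dot N$ is $-M\dot NM$. By continuity, $M(B,N)$ is symmetric and nonincreasing in $N$ for every $B$. Diagonalizing $B$ gives

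$$\operatorname{Log}B=\int_0^1M(B,sI)\,ds. \tag{2.7}$$

The differentiated form of this identity is the tool used in [20, Proposition 2.1] to derive (1.3).

Finally, set

$$\Delta=\{L\ge0:\operatorname{tr}L=1\},\qquad \mathcal C(B)=\operatorname{conv}\{M(B,L):L\in\Delta\}.$$

Both sets are compact. The next lemma is Tartar's formula for sequential laminates [22], and we include its short proof.

**LEMMA 2.2.** *Let $B\in\mathcal P(n)$, $L\in\Delta$, and $0<h<1$. There is a laminate of depth at most $n$, with one leaf $B$ of fraction $h$ and all other leaves $I$, whose effective matrix is $I+hM(B,(1-h)L)$.*

*Proof.* Let $X'=I+gM(B,N)$, where $0<g\le1$, $N\ge0$, and $\operatorname{tr}N=1-g$. Laminate $X'$ with $X''=I$, using proportion $\rho$ and normal $\xi$. Put $N_+=N+g(1-\rho)\xi\xi^T$, which has trace $1-\rho g$. Given $v$, set

$$p=M(B,N_+)v,\qquad v'=v-g(1-\rho)\xi\xi^Tp,\qquad v''=v+g\rho\,\xi\xi^Tp.$$

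By (2.6) we have $p=M(B,N)v'$, so $X'v'=v'+gp$. The first relation in (2.5) therefore holds. The second shows that the new effective matrix is $I+\rho gM(B,N_+)$.

Write $L=\sum_il_i\xi_i\xi_i^T$ with at most $n$ unit vectors $\xi_i$ and with $l_i>0$. Start from $B=I+M(B,0)$. At step $i$ use the normal $\xi_i$, and choose $\rho$ so that $g$ decreases by $(1-h)l_i$. At the end, $g=h$ and $N=(1-h)L$. ∎

## 3. Means as effective conductivities.

### 3.1. A criterion for attaining a matrix on subspaces.

We first reduce the construction of laminates to a statement about the sets $\mathcal C(P_j)$.

**PROPOSITION 3.1.** *Let $1\le k\le n$. Suppose that for every $k$-dimensional subspace $V$ there are $M_j\in\mathcal C(P_j)$ with $\sum_jw_jM_j\succeq_V0$. Then for every $k$-dimensional subspace $V$ there is an $X\in\mathcal L$ with $X\succeq_VI$.*

*Proof.* Choose $0<\alpha\le1\le\beta$ with $\alpha I\le P_j\le\beta I$ for all $j$. Consider the numbers $r\ge1$ with the following property: for every $k$-dimensional subspace $U$ there is an $X_U\in\mathcal L$ such that

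$$X_U\ge r^{-1}I,\qquad X_U\le rI\ \text{ on }U. \tag{3.1}$$

All large $r$ have this property. Since $\mathcal L$ is compact, there is a least such $r$. We assume that this least value exceeds $1$ and derive a contradiction.

Fix a $k$-dimensional subspace $V$ and a number $h\in(0,1)$. Let $M_j$ be given by the hypothesis. By Carathéodory's theorem,

$$M_j=\sum_iq_{ji}M(P_j,L_{ji}),\qquad L_{ji}\in\Delta,$$

where the convex combination has at most $N_0=n(n+1)/2+1$ terms, all with $q_{ji}>0$. Lemma 2.2 gives, for each pair $(j,i)$, a laminate with effective matrix $I+hM(P_j,L_{ji})+O(h^2)$. Join these laminates one after another, with arbitrary normals, so that the one indexed by $(j,i)$ has fraction $w_jq_{ji}$.

The resulting laminate has depth at most $d=n+mN_0$. By (2.4), each junction differs from a weighted average by $O(h^2)$. Its effective matrix is therefore $Z=I+h\sum_jw_jM_j+O(h^2)$, and so

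$$Z\ge(1-Kh^2)I,\qquad Z\le(1+Kh^2)I\ \text{ on }V. \tag{3.2}$$

The constant $K$ is independent of $h$ and $V$, because $\Delta$ is compact and the number of junctions is bounded.

Call the leaves that play the role of $B$ in Lemma 2.2 *cores*, and call the others *auxiliary*. The cores carry $P_j$ with total fraction $hw_j$. The maps $F_\ell$ of this laminate are invertible by Lemma 2.1. At each auxiliary leaf $\ell$, replace $I$ by the matrix $X_{F_\ell V}$ from (3.1). The new effective matrix $X$ belongs to $\mathcal L$ by property (i).

Put $\gamma=\alpha(\alpha/(2\beta))^{2d}$. By Lemma 2.1, the cores contribute at least $\gamma h|v|^2$ to the minimum in (2.3), both before and after the replacement.

For $v\in V$, use the old minimizing field as a trial field in the new laminate. This gives

$$\begin{aligned}
X[v]&\le\sum_{\text{cores}}\varphi_\ell A_\ell[F_\ell v]+r\sum_{\text{aux}}\varphi_\ell|F_\ell v|^2\\
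&=rZ[v]-(r-1)\sum_{\text{cores}}\varphi_\ell A_\ell[F_\ell v]\\
&\le\big(r+rKh^2-(r-1)\gamma h\big)|v|^2.
\end{aligned}$$

For arbitrary $v\in\mathbb R^n$, let $(v_\ell)$ be the new minimizing field, and use it as a trial field in the old laminate. This gives

$$\begin{aligned}
X[v]&\ge\sum_{\text{cores}}\varphi_\ell A_\ell[v_\ell]+r^{-1}\sum_{\text{aux}}\varphi_\ell|v_\ell|^2\\
&\ge r^{-1}Z[v]+(1-r^{-1})\sum_{\text{cores}}\varphi_\ell A_\ell[v_\ell]\\
&\ge r^{-1}\big(1-Kh^2+(r-1)\gamma h\big)|v|^2.
\end{aligned}$$

For small $h$, both inequalities in (3.1) are thus improved by an amount independent of $V$. This contradicts the minimality of $r$. Hence $r=1$. ∎

### 3.2. Exact attainment for two fields.

The matrix $sI$ in (2.7) has trace $ns$, whereas Lemma 2.2 requires trace one. We overcome this by assigning the values $s$ and $1-s$ to two suitably chosen orthogonal directions.

**LEMMA 3.2.** *For every $B\in\mathcal P(n)$ and every two-dimensional subspace $V$, there is an $M\in\mathcal C(B)$ with $M\succeq_V\operatorname{Log}B$.*

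*Proof.* Write $M_s=M(B,sI)$. We claim that for each $s\in(0,\frac12)$ there are $L,L'\in\Delta$ with

$$M(B,L)+M(B,L')\succeq_VM_s+M_{1-s}. \tag{3.3}$$

Since $\Delta$ is compact and $M$ is continuous, it suffices to prove the claim when $B-I$ is invertible. In that case, diagonalizing $B$ shows that

$$Q:=M_s-M_{1-s}=(1-2s)M_sM_{1-s}>0.$$

Choose a basis $v_1,v_2$ of $V$ with $v_1^TQv_2=0$. Then the vectors

$$p_1=M_sv_1,\qquad p_2=M_{1-s}v_2$$

are nonzero and orthogonal. Let $\Pi_i$ be the orthogonal projection onto $\mathbb Rp_i$, and set

$$L=s\Pi_1+(1-s)\Pi_2\in\Delta.$$

We have $Lp_1=sp_1$ and $Lp_2=(1-s)p_2$. Hence (2.6) yields

$$M(B,L)v_1=M_sv_1,\qquad M(B,L)v_2=M_{1-s}v_2. \tag{3.4}$$

To bound $M(B,L)$ from below, put $\hat L=sI+(1-2s)\Pi_2$, so that $L\le\hat L\le I$. The matrix

$$R_2:=M_s-M(B,\hat L)=(1-2s)M_s\Pi_2M(B,\hat L)$$

is symmetric and has rank one. Since $\hat Lp_2=(1-s)p_2$, (2.6) gives $M(B,\hat L)v_2=p_2$, that is, $R_2v_2=Qv_2$. These facts determine $R_2$. Using also the monotonicity of $M(B,\cdot)$, we obtain

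$$R_2=\frac{Qv_2v_2^TQ}{Q[v_2]},\qquad M(B,L)\ge M_s-R_2.$$

Now repeat the construction with $v_1$ and $v_2$ interchanged. We obtain $L'\in\Delta$ with

$$M(B,L')v_2=M_sv_2,\qquad M(B,L')v_1=M_{1-s}v_1, \tag{3.5}$$

and $M(B,L')\ge M_s-R_1$, where $R_1=Qv_1v_1^TQ/Q[v_1]$.

The vectors $Q^{1/2}v_1$ and $Q^{1/2}v_2$ are orthogonal, so $Q^{-1/2}(R_1+R_2)Q^{-1/2}$ is an orthogonal projection. Thus $R_1+R_2\le Q$, and

$$M(B,L)+M(B,L')\ge2M_s-Q=M_s+M_{1-s}.$$

By (3.4) and (3.5), the two sides agree on $V$. This proves (3.3).

Consider the set of symmetric matrices $S$ such that $M\succeq_VS$ for some $M\in\mathcal C(B)$. It is closed and convex. By (3.3) it contains $\frac12(M_s+M_{1-s})$ for every $s\in(0,\frac12)$. It therefore contains the average of these matrices over $s$, which is $\operatorname{Log}B$ by (2.7). ∎

**THEOREM 3.3.** *For every two-dimensional subspace $V\subseteq\mathbb R^n$ there is an $X\in\mathcal L$ such that $X\ge G$ and $Xv=Gv$ for all $v\in V$.*

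*Proof.* Replace $P_j$ by $G^{-1/2}P_jG^{-1/2}$ and $V$ by $G^{1/2}V$. By property (ii), this reduces the theorem to the case $G=I$. For any plane $U$, Lemma 3.2 and (1.3) provide $M_j\in\mathcal C(P_j)$ with

$$\sum_jw_jM_j\succeq_U\sum_jw_j\operatorname{Log}P_j=0.$$

Apply Proposition 3.1 with $k=2$. ∎

**COROLLARY 3.4.** *The weighted geometric mean of any finite family in $\mathcal P(2)$ is a limit of effective matrices of laminates of that family, with the weights as volume fractions.*

### 3.3. More than two fields.

The bound for $k$ fields follows from Theorem 3.3 by further lamination. The $k$th field costs a factor $(k-1)/(k-2)$. The same factor occurs in Schulgasser's sphere assemblage [21], taken in dimension $k$ with radial conductivity tending to infinity. That assemblage suggested the argument below.

**THEOREM 3.5.** *For every subspace $V\subseteq\mathbb R^n$ of dimension $k\ge2$ there is an $X\in\mathcal L$ such that $X\ge G$, and $X\le(k-1)G$ on $V$. In particular, some $X\in\mathcal L$ satisfies*

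$$G\le X\le(n-1)G.$$

*Proof.* As before, we may assume $G=I$. The set $\mathcal K=\{X\in\mathcal L:X\ge I\}$ is compact, and it is nonempty by Theorem 3.3. By property (i) and monotonicity, laminating two elements of $\mathcal K$ gives an element of $\mathcal K$. For vectors $v_1,\dots,v_k\in\mathbb R^n$, define

$$W(v_1,\dots,v_k)=\min_{X\in\mathcal K}\sum_{i=1}^kX[v_i],\qquad \kappa_k=\max\Big\{W(v_1,\dots,v_k):\sum_{i=1}^k|v_i|^2=1\Big\}.$$

The function $W$ is continuous and homogeneous of degree two. Theorem 3.3 gives $\kappa_2=1$.

The function $W$ is also convex in each $v_i$ separately. Indeed, let $v_i=\rho v_i'+(1-\rho)v_i''$ with $v_i'\ne v_i''$ and $0<\rho<1$. Take minimizers $X'$ and $X''$ for the two corresponding $k$-tuples, and laminate them with proportion $\rho$ and normal parallel to $v_i'-v_i''$. In (2.3), use the trial field $(v_i',v_i'')$ for $v_i$ and constant trial fields for the other vectors. Summing these $k$ estimates gives the convexity inequality.

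Let $k\ge3$, and let $(v_1,\dots,v_k)$ attain $\kappa_k$. For fixed $i$, the function $g(\tau)=W(v_1,\dots,\tau v_i,\dots,v_k)$ is convex, and

$$g(1)=\kappa_k,\qquad g(\tau)\le\kappa_k\big(1+(\tau^2-1)|v_i|^2\big),\qquad g(0)\le\kappa_{k-1}(1-|v_i|^2).$$

For $\varepsilon>0$, convexity gives

$$g(1)-g(0)\le\frac{g(1+\varepsilon)-g(1)}\varepsilon\le(2+\varepsilon)\kappa_k|v_i|^2.$$

Letting $\varepsilon\to0$, we obtain

$$\kappa_k(1-2|v_i|^2)\le\kappa_{k-1}(1-|v_i|^2).$$

Summation over $i$ yields $(k-2)\kappa_k\le(k-1)\kappa_{k-1}$. By induction, $\kappa_k\le k-1$ for all $k\ge2$.

It remains to pass from sums of energies to a single matrix. Let $\mathcal U$ be the set of quadratic forms on $V$ that dominate the restriction of some $X\in\mathcal K$. This set is closed. It is convex because, by (2.4), a laminate of two matrices lies below their weighted average.

Suppose that $(k-1)I|_V\notin\mathcal U$. Separation gives a symmetric operator $H$ on $V$ with

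$$\operatorname{tr}(HY)>(k-1)\operatorname{tr}H\quad\text{for all }Y\in\mathcal U.$$

Since $\mathcal U$ is stable under the addition of positive semidefinite forms, $H\ge0$. Write $H=\sum_{i=1}^kv_iv_i^T$ with $v_i\in V$. Then $W(v_1,\dots,v_k)>(k-1)\sum_i|v_i|^2$, which contradicts $\kappa_k\le k-1$. ∎

### 3.4. Lower bounds.

The following bounds apply to all composites, laminated or not. They do not use the requirement $X\ge G$, and the examples have equal weights, as in [20].

**THEOREM 3.6.** *Let $3\le k\le n$. Suppose that $c$ has the following property: for every equally weighted finite family in $\mathcal P(n)$, there are an $X\in\mathcal G$ and a $k$-dimensional subspace on which $X\le cG$. Then*

$$c\ge\frac{10}{7\sqrt2}>1\qquad\text{and}\qquad c\ge\frac{k\ln k}{e\,(1+\ln k)\,\lceil\ln(1+k\ln k)\rceil}.$$

*The second bound is $(1-o(1))\,k/(e\ln k)$ as $k\to\infty$.*

*Proof.* Take the phases $I$ and $\lambda I$, with $\lambda>1$ and fractions $1-\theta$ and $\theta$. Then $G=\lambda^\theta I$. Let $x_1\le\dots\le x_n$ be the eigenvalues of some $X\in\mathcal G$. The arithmetic upper bound gives $x_i-1\le\theta(\lambda-1)$ for all $i$. Hence the first inequality in (2.2) implies

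$$\frac k{x_k-1}+\frac{n-k}{\theta(\lambda-1)}\le\frac n{\theta(\lambda-1)}+\frac{1-\theta}\theta.$$

Equivalently,

$$x_k\ge1+\frac{\theta k(\lambda-1)}{k+(1-\theta)(\lambda-1)}. \tag{3.6}$$

If $X\le cG$ on a $k$-dimensional subspace, the minimax principle gives $x_k\le c\lambda^\theta$.

For the pair $I,2I$, we find

$$c\sqrt2\ge1+\frac k{2k+1}\ge\frac{10}7.$$

Next, let $m=\lceil\ln(1+k\ln k)\rceil\ge2$, and take $m-1$ copies of $I$ and one copy of $e^mI$. Here $\theta=1/m$, $G=eI$, and $\lambda-1\ge k\ln k$. Therefore

$$ce\ge\frac km\cdot\frac{\lambda-1}{k+\lambda-1}\ge\frac km\cdot\frac{\ln k}{1+\ln k}.\qquad∎$$

In the Riemannian metric, the upper and lower bounds agree asymptotically.

**COROLLARY 3.7.** *Let $D_n$ be the supremum of $\min_{X\in\mathcal G}\mathrm d(G,X)$ over all finite weighted families in $\mathcal P(n)$. Then $D_2=0$, and $0<D_n\le\sqrt n\,\ln(n-1)$ for $n\ge3$. Moreover,*

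$$D_n=(1+o(1))\sqrt n\,\ln n\qquad(n\to\infty).$$

*Proof.* For the matrix $X$ of Theorem 3.5 with $V=\mathbb R^n$, the eigenvalues of $G^{-1}X$ lie in $[1,n-1]$. This gives the upper bound and $D_2=0$. Positivity for $n\ge3$ follows from the first example in the proof of Theorem 3.6.

For the asymptotic lower bound, use the second example with $m=\lceil\ln(1+n\ln n)\rceil$. Since $\lambda-1\ge n$, inequality (3.6) gives $x_k\ge k/(2m)$ for $3\le k\le n$ and every $X\in\mathcal G$. Hence, for large $n$, all $k\ge n/\ln n$ satisfy

$$\ln(x_k/e)\ge\ln n-O(\ln\ln n).$$

There are $(1-o(1))n$ such indices, so $\mathrm d(G,X)^2\ge(1-o(1))\,n\ln^2n$. ∎

### 3.5. Other means.

We now identify the power mean that is exactly attainable in dimension $n$. We need the following theorem of Wang and Wang [23]; see also [24, section 2.2].

*If a probability distribution has a monotone density on its support $[0,1]$, and its mean lies in $[1/n,\,1-1/n]$, then there are $n$ random variables, each with this distribution, whose sum is constant.*

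**THEOREM 3.8.** *For every finite weighted family in $\mathcal P(n)$, the power mean $G_{1-2/n}$ belongs to $\mathcal L$. For every other $t\in[-1,1]$ there are two scalar matrices whose equally weighted power mean $G_t$ is not in $\mathcal G$.*

*Proof.* For $n=2$ the first assertion is Corollary 3.4. Let $n\ge3$ and $t=1-2/n\in(0,1)$. Consider the beta distribution

$$d\nu(s)=\frac{\sin\pi t}{\pi t}\Big(\frac{1-s}s\Big)^t\,ds,\qquad0<s<1.$$

Its $q$th moment is $(1-t)(2-t)\cdots(q-t)/(q+1)!$. It follows that

$$\int_0^1\frac{\lambda-1}{1+s(\lambda-1)}\,d\nu(s)=\frac{\lambda^t-1}t\qquad(\lambda>0), \tag{3.7}$$

because both sides are real analytic and have the same Taylor series at $\lambda=1$.

The density of $\nu$ is decreasing, and its mean is $(1-t)/2=1/n$. This is an endpoint of the range allowed by the theorem of Wang and Wang. Hence there are random variables $s_1,\dots,s_n$, each with law $\nu$, whose sum is constant. Taking expectations shows that the constant is $1$.

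Given $B\in\mathcal P(n)$ with orthonormal eigenvectors $\xi_1,\dots,\xi_n$, the random matrix $L=\sum_is_i\xi_i\xi_i^T$ lies in $\Delta$ and commutes with $B$. By (3.7),

$$\frac{B^t-I}t=\mathbb E\,M(B,L)\in\mathcal C(B).$$

By property (ii), we may assume $G_t=I$. Then (1.4) says that $\sum_jw_j(P_j^t-I)/t=0$. Proposition 3.1 with $k=n$ gives $I\in\mathcal L$.

The second assertion is the classical weak-contrast computation. Take $I$ and $(1+\varepsilon)I$ with equal weights. If $xI\in\mathcal G$, then (2.2) gives

$$1+\frac{n\varepsilon}{2n+\varepsilon}\le x\le1+\varepsilon-\frac{n\varepsilon}{2n-\varepsilon/(1+\varepsilon)}.$$

Both bounds equal $1+\varepsilon/2-\varepsilon^2/(4n)+O(\varepsilon^3)$. On the other hand,

$$G_t=\big(1+\varepsilon/2-(1-t)\varepsilon^2/8+O(\varepsilon^3)\big)I.$$

If $t\ne1-2/n$, then $G_t\notin\mathcal G$ for small $\varepsilon>0$. ∎

A comparison with $\mathcal G$ that is independent of the contrast fails for some close relatives of $G$.

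**PROPOSITION 3.9.** *Fix $n\ge2$. Let $\mathfrak M$ be either a power mean of order $t\in[-1,0)$ or the log-Euclidean mean $\exp(\sum_jw_j\operatorname{Log}P_j)$. Then $\min_{X\in\mathcal G}\mathrm d(\mathfrak M,X)$ is unbounded over equally weighted pairs in $\mathcal P(n)$.*

*Proof.* If $\mathrm d(\mathfrak M,X)\le\delta$, then $e^{-\delta}\mathfrak M\le X\le e^\delta\mathfrak M$. It therefore suffices to compare diagonal entries.

For the power mean, take $P_1=\operatorname{diag}(\lambda,\lambda^{-1})\oplus I_{n-2}$ and $P_2=P_1^{-1}$. For either phase and all $a,b\in\mathbb R^n$,

$$P_j[a]+P_j[b]\ge2(a_1b_2-a_2b_1).$$

Let $a(x)$ and $b(x)$ be the minimizing fields $v+\nabla u$ in (2.1) for the first two coordinate vectors. Integration by parts shows that $a_1b_2-a_2b_1$ has mean one. Hence $X_{11}+X_{22}\ge2$ on $\mathcal G$. The corresponding two entries of $G_t$ equal $((\lambda^t+\lambda^{-t})/2)^{1/t}$, which tends to zero as $\lambda\to\infty$.

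For the log-Euclidean mean, take

$$\operatorname{Log}P_1=\begin{bmatrix}2\tau&0\\0&-2\tau\end{bmatrix}\oplus0,\qquad\operatorname{Log}P_2=\begin{bmatrix}0&2\\2&0\end{bmatrix}\oplus0,\qquad\tau>0.$$

The arithmetic upper bound gives $X_{22}\le\cosh2$ on $\mathcal G$. With $\sigma=\sqrt{\tau^2+1}$, however,

$$\mathfrak M_{22}=\cosh\sigma-\frac\tau\sigma\sinh\sigma\ge\Big(1-\frac\tau\sigma\Big)\sinh\sigma\to\infty\qquad(\tau\to\infty).\qquad∎$$

*Remark 3.10.* Theorem 3.5 has no analogue for three-dimensional elasticity, the other application named in [20]. Hill [9] proved that a composite of two isotropic phases with common shear modulus $\mu$ and bulk moduli $K_1,K_2$ is isotropic, with bulk modulus $K_*$ given by

$$(K_*+\tfrac43\mu)^{-1}=\sum_jw_j(K_j+\tfrac43\mu)^{-1}.$$

For equal weights and $\mu=K_1=1$, this gives $K_*<10/3$ for every $K_2$. The two elasticity tensors commute, so their geometric mean has bulk modulus $\sqrt{K_2}$, which is unbounded.

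## 4. Conclusion.

The Riemannian geometric mean is a limit of effective conductivities in dimension two. In every dimension it agrees with such a limit on any prescribed pair of fields, and two is the largest number of fields for which this always holds. On the whole space it lies within a factor $n-1$ of such a limit, independently of the phases. For $n\ge3$, exact attainability passes to the power mean of order $1-2/n$.

We have determined the worst-case Riemannian distance asymptotically, but not the best multiplicative constant in Theorem 3.5 for $k\ge3$. That constant lies between $10/(7\sqrt2)$ and $2$ when $k=3$, and between $(1-o(1))\,k/(e\ln k)$ and $k-1$ for large $k$.
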